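# A direct solution of the ergodic Bellman equation for a single product manufacturing system

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Ohashi's theorem on ergodic production planning with Markov demand, a nonnegative convex inventory cost $h$, and a capacity exceeding every demand rate. The derivative of a convex $C^1$ solution of the Bellman equation is written down explicitly, and the ergodic constant is $\inf h$. If $h(x)\to\infty$ as $|x|\to\infty$, the convex solution is unique up to an additive constant, and its feedback control is optimal. The proof uses no discounted problem, viscosity solution or Dynkin formula.

2020 Mathematics Subject Classification. Primary 93E20, Secondary 90B30.

## 1 Introduction

The subject of this note is the system

$$\lambda=F(v'(x,i))-i\,v'(x,i)+Av(x,i)+h(x),\qquad x\in\mathbb R,\quad i\in Z=\{1,\dots,d\}.\tag{1}$$

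The prime stands for $\partial/\partial x$, the function $h$ is convex, and $F(\xi)=k\min\{\xi,0\}$ with $k>0$. The operator

$$Av(x,i)=\sum_{j\ne i}q_{ij}[v(x,j)-v(x,i)],\qquad q_{ij}\ge0,$$

generates an irreducible, right-continuous Markov chain $z(t)$ on $Z$. By a *convex solution* we mean a pair $(v,\lambda)$ satisfying (1), with $\lambda\in\mathbb R$ and every $v(\cdot,i)$ convex and of class $C^1$.

System (1) is the Bellman equation of a production planning problem. Given the demand $z(t)$ and a production rate $p(t)\in[0,k]$, the inventory follows

$$\frac{dx(t)}{dt}=p(t)-z(t),\qquad x(0)=x,\quad z(0)=i,\tag{2}$$

and the planner minimizes

$$J(p(\cdot):x,i)=\limsup_{T\to\infty}\frac1T\,E\int_0^T h(x(t))\,dt.\tag{3}$$

The main result of Ohashi [6] has two parts. First, (1) has a convex solution if $k>d$ and $h$ is nonnegative, convex and of polynomial growth [6, Theorem 2.3]. Second, if also $h(x)/|x|\to\infty$ as $|x|\to\infty$, then the associated feedback is optimal and has cost $\lambda$ [6, Theorem 4.1]. The proof adapts the vanishing discount method of Bensoussan and Frehse [2]. It starts from the existence and regularity of a viscosity solution of the discounted equation. It then establishes uniform estimates, applies the Ascoli–Arzelà theorem to the solutions and their derivatives, and verifies optimality through growth estimates and Dynkin's formula. We know of no other proof of this result.

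Our aim is to obtain both parts from linear differential equations. Since $k>d$, the inventory can be held at any level whatever the demand. One therefore expects every $v'(\cdot,i)$ to change sign where $h'$ does, and on each side of that point (1) is linear. Solving the differentiated linear systems expresses $v'$ through the positive and negative parts of $h'$, convolved with bounded positive kernels. Convexity, regularity and the expected signs can all be read from this formula, even when $h$ has no minimum. The constant is $\lambda=\inf h$, so the lower bound $J\ge\lambda$ is immediate. Polynomial growth is not needed, and superlinear growth is weakened to $h\to\infty$.

Several of the ideas have earlier sources. Akella and Kumar [1] and Bielecki and Kumar [3] solved two-state models explicitly on each side of a threshold, and [6, §5] solves a two-state example of (1). Our kernels involve a generator divided by the flow rates, a standard device for fluid queues (see Rogers [7]). For periodic equations of eikonal type, the role of the minimum of the cost appears in Namah and Roquejoffre [5] and, for weakly coupled systems, in Camilli, Ley, Loreti and Nguyen [4]. The latter obtain Lipschitz viscosity solutions by Perron's method and by vanishing discount. The optimal trajectory is a most rapid approach path in the sense of Spence and Starrett [10]. Sethi, Soner, Zhang and Jiang [8] proved attraction to a turnpike set when capacity exceeds every demand. From [6] we keep three small devices: correcting $v$ by a constant vector, averaging with the equilibrium distribution, and using the monotonicity of the feedback.

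The argument depends on $k>d$ and on the absence of a production cost. It does not cover the failure-prone model that Sethi, Suo, Taksar and Zhang [9] treat by vanishing discount.

The solution is constructed in §2. In §3 we show that it is the only convex one when $h\to\infty$. The control problem is solved in §4, and §5 recovers the example of [6].

## 2 Existence

Our standing hypotheses are

$$h\text{ is nonnegative and convex on }\mathbb R,\qquad k>d.\tag{4}$$

Put $\lambda_0=\inf h$ and $a=\min\{1,k-d\}$. We write $h'$ for the right derivative of $h$. It is nondecreasing, and $h$ is an indefinite integral of it.

We regard $v(x)=(v(x,i))_{i\in Z}$ as a column vector and $A$ as a matrix, and set $\mathbf 1=(1,\dots,1)^{\mathsf T}$. Inequalities and the parts $\xi^\pm=\max\{\pm\xi,0\}$ are taken componentwise. Let

$$C_+=\operatorname{diag}(1,\dots,d),\qquad C_-=\operatorname{diag}(k-1,\dots,k-d).$$

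The diagonal entries of both matrices lie in $[a,k]$. Since $i\xi-F(\xi)=i\xi^++(k-i)\xi^-$, system (1) reads

$$C_+(v')^++C_-(v')^-=Av+(h-\lambda)\mathbf 1.\tag{5}$$

**Theorem 2.1** *Under (4), system (1) has a convex solution $(v,\lambda)$ with $\lambda=\lambda_0$. For all $x$ and $i$ it satisfies*

$$\frac{h(x)-\lambda_0}{k}\le|v'(x,i)|\le\frac{h(x)-\lambda_0}{a},\tag{6}$$

*and $v'(x,i)$ has the sign of $h'(x)$ wherever $h(x)>\lambda_0$.*

**Proof.** The matrices $B_\pm=C_\pm^{-1}A$ have nonnegative off-diagonal entries and zero row sums. Hence $e^{sB_\pm}$ is a stochastic matrix for $s\ge0$, and

$$m_\pm(s):=e^{sB_\pm}C_\pm^{-1}\mathbf 1\quad\text{satisfies}\quad k^{-1}\mathbf 1\le m_\pm(s)\le a^{-1}\mathbf 1.\tag{7}$$

With $g_\pm=(h')^\pm$, define

$$w_\pm(x)=\int_0^\infty m_\pm(s)\,g_\pm(x\mp s)\,ds,\qquad w=w_+-w_-.\tag{8}$$

The solution will be a primitive of $w$.

*Signs and monotonicity.* Let $\theta=\inf\{y:h'(y)\ge0\}\in[-\infty,\infty]$. Then $g_+=0$ to the left of $\theta$, $g_-=0$ to the right of $\theta$, and $h(y)\to\lambda_0$ as $y\to\theta$. For real $x\ge\theta$ we have $\int_0^\infty g_+(x-s)\,ds=\int_\theta^x h'(y)\,dy=h(x)-\lambda_0$. So (7) gives

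$$w_-(x)=0,\qquad \frac{h(x)-\lambda_0}{k}\mathbf 1\le w_+(x)\le\frac{h(x)-\lambda_0}{a}\mathbf 1.\tag{9}$$

For real $x\le\theta$ the same holds with $w_+$ and $w_-$ exchanged. Thus the integrals (8) converge, and $w_+,w_-$ are the positive and negative parts of $w$. Moreover $w$ is nondecreasing, because $m_\pm\ge0$, $g_+$ is nondecreasing and $g_-$ is nonincreasing.

*The equation.* Changing variables in (8) gives

$$w_+(x)=e^{xB_+}\int_{-\infty}^x e^{-yB_+}C_+^{-1}\mathbf 1\,g_+(y)\,dy,\qquad
w_-(x)=e^{-xB_-}\int_x^\infty e^{yB_-}C_-^{-1}\mathbf 1\,g_-(y)\,dy.$$

Hence $w_\pm$ are locally absolutely continuous, and $C_\pm w_\pm'=\pm(Aw_\pm+g_\pm\mathbf 1)$ almost everywhere. The sum of these two equations is

$$(C_+w_++C_-w_-)'=Aw+h'\mathbf 1.$$

Set $u(x)=\int_0^xw(y)\,dy$ and integrate. There is a constant vector $b$ such that, on all of $\mathbb R$,

$$C_+w_++C_-w_-=Au+(h-\lambda_0)\mathbf 1+b.\tag{10}$$

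Choose $x_n$ with $h(x_n)\to\lambda_0$. By (9) and its counterpart, $w_\pm(x_n)\to0$, so $b=-\lim Au(x_n)$. The range of a matrix is closed, hence $b=Af$ for some $f\in\mathbb R^d$.

Take $v=u+f$. Then (10) is (5) with $\lambda=\lambda_0$. The derivative $v'=w$ is continuous and nondecreasing, so $v$ is convex and $C^1$. The bounds (6) and the sign of $v'$ follow from (9) and its counterpart. ∎

## 3 Properties

From here on we add the hypothesis

$$h(x)\to\infty\quad\text{as }|x|\to\infty.\tag{11}$$

The minimizers of $h$ then form a nonempty compact interval $M=[x_-,x_+]$. The next lemma lets us state the control theorem for every convex solution, including the one obtained in [6]. For the solution of §2 alone, the proof in §4 does not need it.

We use two standard facts about a finite irreducible chain: there is a row vector $\pi$ with positive entries and $\pi A=0$, and the kernel of $A$ is $\mathbb R\mathbf 1$.

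**Lemma 3.1** *Suppose (4) and (11) hold, and fix $x_0\in M$. Every convex solution $(v,\lambda)$ has $\lambda=\lambda_0$ and, for some $c\in\mathbb R$,*

$$v(x_0\pm r)=c\mathbf 1+\int_0^r m_\pm(r-s)\,[h(x_0\pm s)-\lambda_0]\,ds,\qquad r\ge0.\tag{12}$$

*In particular, $v$ differs from the solution of Theorem 2.1 by a constant.*

**Proof.** Let $(y,i)$ minimize $v$ over $[-R,R]\times Z$. Then $Av(y,i)\ge0$, so (5) gives

$$h(y)\le\lambda+k|v'(y,i)|.$$

If $y=R$, then $v'(0,i)\le v'(y,i)\le0$. If $y=-R$, then $0\le v'(y,i)\le v'(0,i)$. Either case gives $h(y)\le\lambda+k\max_j|v'(0,j)|$, which contradicts (11) for large $R$. For such $R$ the point $y$ is interior, so $v'(y,i)=0$ and $\lambda\ge h(y)\ge\lambda_0$.

At $x_0$, equation (5) becomes

$$Av(x_0)=C_+(v'(x_0))^++C_-(v'(x_0))^-+(\lambda-\lambda_0)\mathbf 1.$$

The three terms on the right are nonnegative, and multiplication by $\pi$ shows that they all vanish. Hence $\lambda=\lambda_0$, $v'(x_0)=0$ and $v(x_0)=c\mathbf 1$ for some $c$.

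By convexity, $\pm v'(x_0\pm r)\ge0$ for $r\ge0$. So (5) says that $\varphi_\pm(r)=v(x_0\pm r)-c\mathbf 1$ solves the linear problem

$$C_\pm\varphi_\pm'(r)=A\varphi_\pm(r)+[h(x_0\pm r)-\lambda_0]\mathbf 1,\qquad\varphi_\pm(0)=0.$$

Variation of constants gives (12). ∎

Under (4) and (11), every convex solution therefore satisfies (6). This contains the growth statements of [6, Lemmas 3.1 and 3.2]: $|v'(x,i)|\to\infty$ as $|x|\to\infty$, and $v=O(1+|x|^{\kappa+1})$ whenever $h=O(1+|x|^\kappa)$ with $\kappa>0$.

## 4 An application to ergodic control

Let $\mathcal P$ be the class of $[0,k]$-valued processes that are progressively measurable for the filtration of $z$. A convex solution $(v,\lambda)$ defines the feedback

$$p^*(x,i)=\begin{cases}k,&v'(x,i)<0,\\ i,&v'(x,i)=0,\\ 0,&v'(x,i)>0,\end{cases}$$

and the closed loop equation

$$\frac{dx^*(t)}{dt}=p^*(x^*(t),z(t))-z(t)\quad\text{for a.e. }t,\qquad x^*(0)=x,\quad z(0)=i.\tag{13}$$

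**Theorem 4.1** *Suppose (4) and (11) hold, and let $(v,\lambda)$ be any convex solution of (1). Then (13) has a unique locally absolutely continuous solution, and this solution is bounded by a deterministic constant. The control $p^*(t)=p^*(x^*(t),z(t))$ belongs to $\mathcal P$, and*

$$J(p^*(\cdot):x,i)=\lambda=\min h\le J(p(\cdot):x,i)\qquad\text{for all }p(\cdot)\in\mathcal P.$$

**Proof.** By Theorem 2.1 and Lemma 3.1, $\lambda=\min h$, and $p^*(x,i)$ equals $k$, $i$ or $0$ according as $x<x_-$, $x\in M$ or $x>x_+$. Hence (13) is solved by

$$x^*(t)=\begin{cases}\min\{x_-,\ x+\int_0^t(k-z(s))\,ds\},&x<x_-,\\ x,&x\in M,\\ \max\{x_+,\ x-\int_0^tz(s)\,ds\},&x>x_+.\end{cases}$$

Because $p^*(\cdot,i)$ is nonincreasing, the squared difference of two solutions has nonpositive derivative almost everywhere. This proves uniqueness. The process $x^*$ is continuous and adapted, so $p^*(\cdot)\in\mathcal P$.

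The path $x^*$ moves from $x$ to the nearest point of $M$ at speed at least $a$, and then stays there. It is therefore bounded by a deterministic constant, and $h(x^*(t))\le h(x)$. For every $T$ and every demand path it follows that

$$0\le\int_0^T[h(x^*(t))-\lambda]\,dt\le\frac{\operatorname{dist}(x,M)}{a}\,[h(x)-\lambda].$$

Taking expectations and dividing by $T$ gives $J(p^*(\cdot):x,i)=\lambda$, with a true limit in (3). Every control has $J\ge\lambda$, since $h\ge\lambda$. ∎

In [6] an admissible control must also satisfy $\sup_tE|x(t)|^{\kappa+1}<\infty$, where $\kappa$ is the growth exponent of $h$. As $x^*$ is bounded, $p^*(\cdot)$ lies in that smaller class and is optimal there too. Theorems 2.1 and 4.1 thus contain [6, Theorems 2.3 and 4.1]. The auxiliary results on the discounted equation [6, Theorems 2.1 and 2.2] are neither used nor reproved here.

## 5 An example

Take the data of [6, §5]: $h(x)=x^2$, $k=3$, $d=2$ and $q_{12}=q_{21}=1$. Then $\lambda=0$, $M=\{0\}$ and

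$$B_+=\begin{pmatrix}-1&1\\ \tfrac12&-\tfrac12\end{pmatrix},\qquad
m_+(s)=\frac23\begin{pmatrix}1\\1\end{pmatrix}+\frac16e^{-3s/2}\begin{pmatrix}2\\-1\end{pmatrix}.$$

Formula (12) with $c=0$ gives

$$v(x)=\frac{2x^3}{9}\begin{pmatrix}1\\1\end{pmatrix}+\frac{9x^2-12x+8-8e^{-3x/2}}{81}\begin{pmatrix}2\\-1\end{pmatrix},\qquad x\ge0.$$

Exchanging the two states turns $C_+$ into $C_-$ and leaves $A$ unchanged. Since $h$ is even, $v(-x,1)=v(x,2)$ and $v(-x,2)=v(x,1)$. This is the solution displayed in [6]. The optimal production rate is $3$ for $x<0$, the current demand for $x=0$, and $0$ for $x>0$.
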